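# When Is Stochastic Gradient Descent Bayesian? A Sharp Dimension Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mandt, Hoffman, and Blei proposed to sample a posterior by running stochastic gradient descent (SGD) with a constant, suitably preconditioned step. We determine the error of this sampler for a class of generalized linear models with $N$ observations and $D$ parameters. (1) We bound the Wasserstein distance from the stationary distribution to the exact posterior, without a diffusion limit or a Gaussian approximation. (2) We prove a matching lower bound. (3) For logistic regression with Gaussian covariates and $\sqrt N\ll D\ll N$, the error has order $D^{3/2}/N$ in posterior units. Constant SGD is therefore asymptotically Bayesian exactly up to $D=o(N^{2/3})$, although the Gaussian theory behind it fails beyond $N^{1/2}$. (4) No preconditioner of the same order moves this threshold higher, and scalar, diagonal and inverse-Hessian preconditioners fail beyond $N^{1/2}$. (5) We find the order of the error of stochastic gradient Fisher scoring, including in dimensions where the posterior is far from every Gaussian.

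**Keywords:** approximate Bayesian inference, constant learning rates, stochastic gradient MCMC, high-dimensional posteriors, optimal transport

## 1. Introduction

With a constant learning rate, SGD settles into a stationary distribution around the optimum. Mandt et al. (2017) tuned this distribution to match a Bayesian posterior. They concluded that preconditioning with the inverse gradient covariance gives exact posterior samples, so that an optimizer becomes a sampler with no further modification.

Their derivation assumes Gaussian gradient noise, a constant noise covariance, continuous time, and a quadratic loss. These approximations are accurate when the dimension $D$ is fixed and the sample size $N$ grows. But SGD is used for large models, where small errors in each coordinate accumulate. Two questions remain:

- How large can $D$ be before the stationary distribution separates from the posterior?
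- Can a different tuning move this boundary, and what does it cost to go beyond it?

We answer both. We measure error by the 2-Wasserstein distance in units of one posterior standard deviation, and we do not divide by $\sqrt D$. A vanishing error thus makes the expectations of all 1-Lipschitz functions of the whole parameter vector correct. Table 1 summarizes the results for logistic regression.

| Approximation to the posterior | Error |
|---|---|
| Laplace approximation (the predicted stationary law) | $\gtrsim D/\sqrt N$ |
| Constant SGD, scalar, diagonal or inverse-Hessian preconditioner | $\gtrsim D/\sqrt N$ |
| **Constant SGD, inverse gradient covariance** | $\asymp D^{3/2}/N$ |
| Constant SGD, any preconditioner of the same order | $\gtrsim D^{3/2}/N$ |
| Any Gaussian distribution | $\gtrsim D^{3/2}/N$ |
| Fisher scoring, step reduced by a factor $\varphi$ | $\asymp\varphi D^{3/2}/N$ |

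*Table 1: Logistic regression with Gaussian covariates and $\sqrt N\ll D\ll N$ (Theorem 7).*

Between $D=N^{1/2}$ and $D=N^{2/3}$, the Gaussian theory mispredicts both the posterior and the stationary distribution, and yet these two agree. The reason is that the posterior mean moves away from the mode. SGD follows it, because the gradient has mean zero under both distributions.

In more detail, our contributions are the following.

1. We bound the error for a fixed data set in terms of leverages (Theorem 2). We start the chain at the posterior and compute the probability current of one step exactly. Tuning cancels its leading terms, and the remainder is controlled by third-order tensors.

2. We prove a lower bound of the same order (Theorem 5). A preconditioner can adjust second moments, but a third-order defect remains.

3. We show that no Gaussian approximation, including full-rank variational inference, beats tuned SGD by more than a constant factor (Proposition 6).

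4. We evaluate these bounds for logistic regression and obtain the threshold $N^{2/3}$ (Theorem 7 and Corollary 8).

Section 3 sets up the problem. Sections 4 and 5 prove the upper and lower bounds, and Section 6 treats logistic regression. The appendices contain tail and random matrix estimates.

## 2. Related Work

*Constant-step stochastic optimization.* Dieuleveut et al. (2020) study constant SGD as a contractive Markov chain and expand its stationary moments. Chen et al. (2022), Wang et al. (2026), and Seo (2026) study Gaussian approximations of the stationary law for small steps. Closest to our question, Negrea et al. (2022) justify the Ornstein–Uhlenbeck picture and its Bayesian tuning in fixed dimension. Theorem 7 shows that comparison with a Gaussian centered at the mode cannot reach beyond $D=\sqrt N$.

*Scalable MCMC.* Stochastic gradient Fisher scoring (SGFS) is due to Ahn et al. (2012). Brosse et al. (2018) and Paulin and Whalley (2026) quantify the bias that gradient noise causes in Langevin samplers. Chen et al. (2026) obtain high accuracy from stochastic gradients with a rejection scheme. In those algorithms gradient noise is a perturbation. In constant SGD it is the only source of randomness.

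*High-dimensional posteriors.* Katsevich (2023) identifies $D^2\ll N$ as the range of the Laplace approximation. Katsevich and Rigollet (2024) show that Gaussian variational inference locates the mean more accurately. We include a short lower bound for the Laplace approximation only to compare the methods in one setting.

*Techniques.* Bounding a stationary bias by a one-step error divided by a contraction rate is standard; see Durmus and Eberle (2024). We estimate the one-step error with the transport inequality of Peyre (2018). Our lower bound uses generator comparison, as in Stein's method. The new ingredients are the estimate of the current and the test function that shows it is sharp.

## 3. The Discrete-Time Process

### 3.1 Problem Setup

Consider the flat-prior posterior
$$\pi(\theta)\propto e^{-U(\theta)},\qquad U(\theta)=\sum_{n=1}^N\ell_n(x_n^\top\theta),\qquad\theta\in\mathbb R^D,$$
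with mode $\hat\theta$. For a positive definite matrix $H$ and a number $\varphi\in(0,1]$, we study the update
$$\theta_{k+1}=\theta_k-\varphi\,\ell_I'(x_I^\top\theta_k)\,Hx_I+\sqrt{2\varphi(1-\varphi)/N}\;H^{1/2}\xi.\tag{1}$$
Each step draws a fresh uniform index $I$ and a fresh standard Gaussian vector $\xi$. The preconditioner of Mandt et al. is
$$H^*=\frac2N\hat C^{-1},\qquad\hat C=\frac1N\sum_n\ell_n'(x_n^\top\hat\theta)^2x_nx_n^\top.$$
For $\varphi=1$, Eq. 1 is constant SGD with minibatch size one and no added noise. For $\varphi<1$ and $H=H^*$, it is SGFS with injected gradient noise whose covariance is proportional to $\hat C$.

We use the coordinates $z=(H/2)^{-1/2}(\theta-\hat\theta)$. Put $u_n=(H/2)^{1/2}x_n$ and $r_n(s)=\ell_n'(x_n^\top\hat\theta+s)$. Unless stated otherwise, $r_n$ and its derivatives are evaluated at $u_n\cdot z$. The update becomes
$$z_{k+1}=\Phi_I(z_k)+\sqrt{2\kappa}\,\xi,\qquad\Phi_n(z)=z-2\varphi r_nu_n,\qquad\kappa=2\varphi(1-\varphi)/N.$$
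Let $P$ be its kernel and $q_k$ the law of $z_k$ when $z_0=0$. The gradient, Hessian and noise matrix are
$$\nabla U=\sum_nr_nu_n,\qquad A(z)=\sum_nr_n'u_nu_n^\top,\qquad C(z)=\sum_nr_n^2u_nu_n^\top.$$

We write $\|\cdot\|$ for the Frobenius norm of a matrix or tensor. Let $h_{ij}=u_i\cdot u_j$, and let $\tau=\max_nh_{nn}$ be the largest leverage. The error will be governed by
$$M=\|C(0)-\mathbf I\|,\qquad\Lambda^2=\tau+N\tau^3+N\big\|(h_{ij}^3)_{i,j}\big\|_{\rm op}.$$
The quantity $M$ measures mistuning and is zero for $H=H^*$.

### 3.2 Assumptions and Basic Estimates

Fix a constant $K\ge1$.

**Assumption 1.** Each $\ell_n$ is convex and $C^4$, with its first four derivatives bounded by $K$.

**Assumption 2.** We have $\sum_nu_nu_n^\top\preceq K\mathbf I$, and $A(z)\succeq\mathbf I/K$ whenever $|z|\le\sqrt N$.

**Assumption 3.** The leverage $\tau$ is below a sufficiently small constant that depends only on $K$.

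*Discussion of Assumptions 1–3.* The first covers logistic and smooth robust regression. The second asks for curvature only on a ball, which has constant radius in $\theta$ when $H$ has order $1/N$. For a balanced design, the third says that $D/N$ is small.

Constants in $\lesssim$ and $O(\cdot)$, and the small constants $c>0$, depend only on $K$. Taking the trace of $A(0)$ gives $1\le D\lesssim N\tau$. Moreover $A\preceq K^2\mathbf I$ and $|\nabla U|\lesssim\sqrt N$ everywhere.

For $e\in\mathbb R^N$ let $T_e=\sum_ne_nu_n^{\otimes3}$, and let $T_e[v]$ be its contraction with a vector $v$. Positive semidefinite matrices satisfy Schur's inequality $\|X\circ Y\|_{\rm op}\le\max_nX_{nn}\,\|Y\|_{\rm op}$, where $\circ$ is the entrywise product. Applying it to entrywise powers of $h$ gives
$$\Big|\sum_ne_nu_n\Big|\lesssim|e|,\quad\Big\|\sum_ne_nu_nu_n^\top\Big\|\lesssim\sqrt\tau|e|,\quad\|T_e\|\lesssim\min\Big(\tau,\frac\Lambda{\sqrt N}\Big)|e|,\quad\sum_{i,j}h_{ij}^4\le\tau\Lambda^2.\tag2$$
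In particular $\|T_e\|\lesssim\Lambda$ when the entries of $e$ are bounded. Also, $A$ and $C$ are $O(\sqrt\tau)$-Lipschitz in the Frobenius norm.

Expectations without a subscript are under $\pi$. Let
$$m=\mathbb Ez,\qquad t_n=u_n\cdot(z-m),\qquad\partial_n=u_n\cdot\nabla,\qquad G_n=\partial_nU.$$
A bar, as in $\bar r_n$, denotes evaluation at $z=m$. For a matrix field $B$, put $\delta B=B\nabla U-\operatorname{div}B$, with the divergence taken row by row. Appendix A proves the following facts.

**Lemma 1.** *Under Assumptions 1–3:*

- **(a)** *The chain has a stationary law. If $\nu$ is $\pi$, any $q_k$, or any stationary law, then $\mathbb E_\nu[|z|^2;\,|z|>\sqrt N]\lesssim e^{-c\sqrt N}$.*
- **(b)** *$\mathbb E|z|^2\lesssim D$, and tensor-valued functions satisfy the Poincaré inequality $\mathbb E\|g-\mathbb Eg\|^2\lesssim\mathbb E\|\nabla g\|^2$.*
- **(c)** *$\mathbb Ee^{v\cdot\nabla U}\le e^{K^2|v|^2/2}$ for all $v$. For each fixed $p$, the $L^p(\pi)$ norms of $t_n$ and $G_n$ are $O(\sqrt\tau)$.*
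- **(d)** *$\|C(m)-C(0)\|\lesssim\Lambda$ and $\mathbb E\|C-C(0)\|^2\lesssim\Lambda^2$.*
- **(e)** *$\mathbb E|\delta B|^2\lesssim\|\mathbb EB\|^2+\mathbb E\|\nabla B\|^2$ for Lipschitz matrix fields $B$.*

## 4. Constant SGD as a Posterior Sampler

We first show that the stationary distribution is close to the posterior whenever $\Lambda$ and $M$ are small.

**Theorem 2 (Upper bound).** *Under Assumptions 1–3, let $\mathcal E=\varphi(\Lambda+M)+e^{-c\sqrt N}$. Then every stationary law $q$ and every $k$ satisfy*
$$W_2(q,\pi)\lesssim\mathcal E,\qquad W_2(q_k,\pi)\lesssim\sqrt D\,e^{-c\varphi k/N}+\mathcal E.$$
*If $\varphi<1$, then also $\mathrm{TV}(q,\pi)\lesssim\mathcal E/\sqrt{1-\varphi}$.*

### 4.1 The Probability Current

One step can move a point by a distance of order $\varphi\sqrt\tau$. It moves the posterior distribution much less.

**Lemma 3 (One step).** *$W_2(\pi P,\pi)\lesssim\varphi^2(\Lambda+M)/N$ and $\mathrm{TV}(\pi P,\pi)\lesssim\varphi\sqrt\tau$.*

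**Proof.** We use the following inequality of Peyre (2018). If $\nu$ is a probability measure and $\nu-\pi=\operatorname{div}(\pi v)$ weakly, then
$$W_2(\nu,\pi)\le2\|v\|_{L^2(\pi)}.\tag3$$

*An exact formula.* The function $s\mapsto s-2\varphi r_n(u_n\cdot z+sh_{nn})$ is strictly increasing. Let $b_n(z)$ be its zero, so that $\Phi_n(z+b_nu_n)=z$ and $|b_n|\le2K\varphi$. For a test function $g$,
$$g(\Phi_n(y))-g(y)=-\int_0^{2\varphi r_n(u_n\cdot y)}\partial_ng(y-su_n)\,ds.$$
Integrate against $\pi(y)$ and substitute $z=y-su_n$. For fixed $z$, the variable $s$ now runs from $0$ to $b_n(z)$. Hence
$$(\Phi_n)_\#\pi-\pi=\operatorname{div}(\pi\,\omega_nu_n),\qquad\omega_n(z)=\int_0^{b_n(z)}e^{U(z)-U(z+su_n)}\,ds.\tag4$$

*Expansion.* Everywhere, $|\partial_n^2U|\lesssim\tau$ and $|\partial_n^3U|\le K\sum_j|h_{nj}|^3\lesssim\tau^2$. By convexity, the integrand in Eq. 4 is at most $e^{2K|G_n|}$. Its third derivative in $s$ is therefore $O\big(e^{2K|G_n|}(|G_n|+\sqrt\tau)^3\big)$. By Lemma 1(c), with errors measured in $L^2(\pi)$,
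$$\omega_n=b_n-\tfrac12b_n^2G_n+\tfrac16b_n^3(G_n^2-\partial_n^2U)+O(\varphi^4\tau^{3/2}).$$
The equation defining $b_n$ gives $b_n=2\varphi r_n+4\varphi^2r_nr_n'h_{nn}+O(\varphi^3\tau^2)$. Around the posterior mean,
$$r_n^2=\bar r_n^2+2\bar r_n\bar r_n't_n+O(t_n^2),\qquad r_nr_n'=\bar r_n\bar r_n'+O(|t_n|),\qquad r_n^3=\bar r_n^3+O(|t_n|).$$
Substituting these expansions yields
$$\omega_n=2\varphi r_n-2\varphi^2\bar r_n^2G_n-4\varphi^2\bar r_n\bar r_n'(t_nG_n-h_{nn})+\tfrac43\varphi^3\bar r_n^3(G_n^2-\partial_n^2U)+O(\varphi^2\tau^{3/2}).\tag5$$
The leading term $2\varphi r_n$ has been kept exact.

*Summation.* Multiply Eq. 5 by $u_n$ and sum over $n$. By Eq. 2, the remainders contribute $O(\varphi^2\sqrt{N\tau^3})$ in $L^2(\pi)$. The first two terms give
$$2\varphi(1-\varphi)\nabla U-2\varphi^2(C(m)-\mathbf I)\nabla U.$$
Since $\mathbb E[\nabla U\nabla U^\top]=\mathbb EA\preceq K^2\mathbf I$, Lemma 1(d) bounds the norm of the second part by $O(\varphi^2(\Lambda+M))$.

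The other two terms are divergences. For any bounded coefficients $a_n$,
$$\sum_na_n(t_nG_n-h_{nn})u_n=\delta\big(T_a[z-m]\big),\qquad\sum_na_n(G_n^2-\partial_n^2U)u_n=\delta\big(T_a[\nabla U]\big).$$
Both matrix fields have mean zero, and their gradients have norm $O(\|T_a\|)=O(\Lambda)$. Lemma 1(e) bounds both sums by $O(\Lambda)$. Using $\operatorname{div}(\pi\nabla U)=-\Delta\pi$, we conclude that
$$\frac1N\sum_n(\Phi_n)_\#\pi=\pi-\kappa\Delta\pi+\frac1N\operatorname{div}(\pi w),\qquad\|w\|_{L^2(\pi)}\lesssim\varphi^2(\Lambda+M).\tag6$$
For constant SGD we have $\kappa=0$, and Eq. 3 gives the first claim.

*Added noise.* The Gaussian step applies the heat operator $e^{\kappa\Delta}$ to Eq. 6. Since $\frac d{ds}e^{s\Delta}(1-s\Delta)=-s\Delta^2e^{s\Delta}$,
$$\pi P-\pi=\operatorname{div}\Big(\frac1Ne^{\kappa\Delta}(\pi w)-\int_0^\kappa s\,e^{s\Delta}\nabla\Delta\pi\,ds\Big).$$
For $s\le\kappa$ and any vector field $v$, Jensen's inequality gives
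$$\int\frac{|e^{s\Delta}(\pi v)|^2}{\pi}\le\mathbb E\Big[|v|^2\,\mathbb E_\xi e^{U(z+\sqrt{2s}\xi)-U(z)}\Big]\lesssim\mathbb E|v|^2.$$
The last step uses $A\preceq K^2\mathbf I$, $s\le1/N$, and $D+|\nabla U|^2\lesssim N$. Furthermore,
$$\nabla\Delta\pi/\pi=-(|\nabla U|^2-\Delta U)\nabla U+2A\nabla U-\nabla\Delta U.$$
By Lemma 1(c) and Eq. 2, its $L^2(\pi)$ norm is $O(D^{3/2}+\tau\sqrt N)=O(N\Lambda)$. The integral over $s$ thus contributes $O(\kappa^2N\Lambda)=O(\varphi^2\Lambda/N)$. Eq. 3 now gives the first claim for all $\varphi$.

*Total variation.* The density of $(\Phi_n)_\#\pi$ relative to $\pi$ is $e^{U(z)-U(z+b_nu_n)}(1+\partial_nb_n)$. Since $\partial_nb_n=O(\varphi\tau)$, this is $1+O(\varphi\sqrt\tau)$ in $L^1(\pi)$. The Gaussian step adds at most $\kappa\|\Delta\pi\|_{L^1}\lesssim\kappa D\lesssim\varphi\tau$. ∎

### 4.2 From One Step to the Stationary Distribution

**Proof of Theorem 2.** Take points $z,z'$ and put $v=z-z'$. Let $\rho_n\in[0,K]$ be the slope of $r_n$ between $u_n\cdot z$ and $u_n\cdot z'$. Then
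$$|\Phi_n(z)-\Phi_n(z')|^2=|v|^2-4\varphi\rho_n(1-\varphi\rho_nh_{nn})(u_n\cdot v)^2\le|v|^2-2\varphi\rho_n(u_n\cdot v)^2.$$
So every $\Phi_n$ is nonexpansive. If both points lie in the ball of radius $\sqrt N$, the average over $n$ is at most $(1-2\varphi/(KN))|v|^2$.

Let $\nu$ be a stationary law or some $q_k$, and put $W=W_2(\nu,\pi)$. Couple $\nu$ and $\pi$ optimally, and use the same index and noise for one step. By Lemma 1(a), pairs not contained in the ball contribute at most $\eta^2$ to $W^2$, where $\eta\lesssim e^{-c\sqrt N}$. Hence
$$W_2^2(\nu P,\pi P)\le W^2-\frac{2\varphi}{KN}(W^2-\eta^2)_+.$$
Put $\gamma=3\varphi/(4KN)$. Considering $W\ge2\eta$ and $W<2\eta$ separately, and using the triangle inequality, we obtain
$$W_2(\nu P,\pi)\le(1-\gamma)W+2\gamma\eta+W_2(\pi P,\pi).$$
Both Wasserstein bounds follow from Lemma 3 and $W_2(q_0,\pi)\lesssim\sqrt D$.

Now let $\varphi<1$. Consider $k$ nonexpansive maps, each followed by $\mathcal N(0,2\kappa\mathbf I)$ noise. Their outputs from starting points $z$ and $z'$ have KL divergence at most $|z-z'|^2/(4\kappa k)$ (Feldman et al., 2018). Conditioning on the indices and using Pinsker's inequality gives
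$$\mathrm{TV}(\nu P^k,\nu'P^k)\le W_2(\nu,\nu')/\sqrt{\kappa k}.$$
With $j=\lceil N/\varphi\rceil$, a telescoping sum yields
$$\mathrm{TV}(q,\pi)\le\frac{W_2(q,\pi)}{\sqrt{\kappa j}}+\sum_{k=1}^{j-1}\frac{W_2(\pi P,\pi)}{\sqrt{\kappa k}}+\mathrm{TV}(\pi P,\pi)\lesssim\frac{\mathcal E}{\sqrt{1-\varphi}}.\qquad∎$$

## 5. The Limits of Tuning

We next show that the term $\Lambda$ cannot be removed. The defect is cubic, but $W_2$ does not control cubic test functions. We therefore use sines with prescribed average derivatives.

Let $\mathcal LF=\Delta F-\nabla U\cdot\nabla F$ be the Langevin generator, so that $\mathbb E\,\mathcal LF=0$. By Lemma 1(c), we can fix a frequency $\beta=c/\sqrt\tau$ such that $\mathbb E\cos(\beta t_n)\ge1/2$ for all $n$.

**Lemma 4 (Test function).** *Let $|f_n|\lesssim1$, and let $B$ be a symmetric matrix with $\|B\|_{\rm op}\lesssim1$. Put $\Theta=\Lambda+\|B\|$ and*
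$$F(z)=-\sum_n\frac{f_n}{\mathbb E\cos(\beta t_n)}\frac{\sin(\beta t_n)}{\beta^3}+Q(z),$$
*where the quadratic polynomial $Q$ is chosen so that $\mathbb E\nabla F=0$ and $\mathbb E\nabla^2F=B$. Then:*

- **(a)** *$\mathbb E\nabla^3F=T_f$. Everywhere, $\|\nabla^3F\|\lesssim\Lambda$ and $\|\nabla^2F\|_{\rm op}\lesssim1$. Both $\nabla^2F$ and $\nabla^3F$ are $O(1)$-Lipschitz in the Frobenius norm.*
- **(b)** *The $L^2(\pi)$ norms of $\nabla F$, $\nabla^2F$ and $\delta\nabla^2F$ are $O(\Theta)$.*
- **(c)** *Every law $\nu$ with $W=W_2(\nu,\pi)<\infty$ satisfies $|\mathbb E_\nu\mathcal LF|\lesssim\Theta W+W^2$.*

**Proof.** Part (a) follows by differentiation and Eq. 2. Part (b) follows from (a) and Lemma 1(b, e).

For (c), write
$$\mathcal LF(z+v)-\mathcal LF(z)=-\delta\nabla^2F(z)\cdot v-\big(\nabla U(z+v)-\nabla U(z)\big)\cdot\nabla F(z+v)+R.$$
Here $R$ collects the first-order Taylor remainders, in $v$, of $\Delta F(z+v)$ and $-\nabla U(z)\cdot\nabla F(z+v)$. The middle term is $O(|\nabla F(z)||v|+|v|^2)$. Only the sines contribute to $R$, so
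$$|R|\lesssim\beta\tau\sum_n(u_n\cdot v)^2+\sum_n|G_n|\min\big\{(u_n\cdot v)^2,\sqrt\tau|u_n\cdot v|\big\}\lesssim|v|^2+\Big(\tau\sum_nG_n^4\Big)^{1/2}|v|.$$
In the last step we separated the indices with $|G_n|\le1$ from the others. The coefficient of $|v|$ has $L^2(\pi)$ norm $O(\sqrt{N\tau^3})$. Now take expectations under an optimal coupling $z\sim\pi$, $z+v\sim\nu$. ∎

### 5.1 A Matching Lower Bound

Define
$$f_n^*=4\bar r_n\bar r_n'-\tfrac43\varphi\bar r_n^3,\qquad\iota^2=\mathbb E\|A-C\|_{\rm op}^2.$$
The first part of $f_n^*$ comes from the state dependence of the gradient noise, and the second from its skewness. The quantity $\iota$ measures the failure of the information identity.

**Theorem 5 (Lower bound).** *Under Assumptions 1–3, suppose that $\|T_{f^*}\|\ge\Lambda/K$ and that $\iota$ is below a sufficiently small constant depending on $K$. Then every stationary law satisfies*
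$$W_2(q,\pi)\gtrsim\varphi(\Lambda+M).$$

**Proof.** Apply Lemma 4 with $f=f^*$ and $B=\mathbb EC-\mathbf I$. By Lemma 1(d), $\Theta\asymp\Lambda+M$. We evaluate the function
$$\mathcal G=2\mathcal LF+2\varphi\langle C-\mathbf I,\nabla^2F\rangle-\tfrac43\varphi^2\langle T_{r^3},\nabla^3F\rangle$$
under both $q$ and $\pi$.

*Under $q$.* Obtain $F^\circ$ from $F$ by multiplying the $n$th sine by $e^{\kappa\beta^2h_{nn}}$ and subtracting $\kappa\Delta Q$. Then $e^{\kappa\Delta}F^\circ=F$, so $PF^\circ=N^{-1}\sum_nF\circ\Phi_n$. Also,
$$F-F^\circ=\kappa\Delta F+O(\kappa^2N\tau^{3/2}).$$
Expand each $F\circ\Phi_n$ to third order. The remainders are controlled by
$$\sum_n\sup_z|\partial_n^4F|\lesssim\beta\sum_{i,j}h_{ij}^4\lesssim\sqrt\tau\Lambda^2.$$
Since $\tau\le\Lambda^2$, we obtain, uniformly in $z$,
$$\frac N\varphi(PF^\circ-F^\circ)=\mathcal G+O(\varphi\sqrt\tau\Lambda^2).$$
The law $q$ is stationary and has a finite second moment. Thus
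$$|\mathbb E_q\mathcal G|\lesssim\varphi\sqrt\tau\Lambda^2.\tag7$$

*Under $\pi$.* Put $p_n=2\bar r_n\bar r_n'$ and write $C=T_p[\nabla U]+R$. The derivative of $R$ in a direction $v$ is
$$T_{2rr'-p}[v]+T_p[(\mathbf I-C)v]+T_p[(C-A)v].$$
As third-order tensors, these terms have $L^2(\pi)$ norms $O(\sqrt\tau\Lambda)$, $O(\sqrt\tau\Theta)$ and $O(\iota\Lambda)$. The first bound uses Eq. 2 and Lemma 1(c). The second uses $\|T_p[v]\|\lesssim\sqrt\tau|v|$ and Lemma 1(d). By the Poincaré inequality, $R-\mathbb ER$ has norm $O((\sqrt\tau+\iota)\Theta)$.

Integration by parts gives $\mathbb E\langle T_p[\nabla U],\nabla^2F\rangle=\langle T_p,T_{f^*}\rangle$. Since $\mathbb ER=\mathbb EC$,
$$\mathbb E\langle C-\mathbf I,\nabla^2F\rangle=\|B\|^2+\langle T_p,T_{f^*}\rangle+O\big((\sqrt\tau+\iota)\Theta^2\big).$$
By Eq. 2, we also have $\mathbb E\langle T_{r^3},\nabla^3F\rangle=\langle T_{\bar r^3},T_{f^*}\rangle+O(\sqrt\tau\Lambda^2)$. Now $f^*=2p-\frac43\varphi\bar r^3$, and therefore
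$$\mathbb E\,\mathcal G=\varphi\Big(2\|B\|^2+\|T_{f^*}\|^2+O\big((\sqrt\tau+\iota)\Theta^2\big)\Big)\gtrsim\varphi\Theta^2.\tag8$$

*Comparison.* Let $W=W_2(q,\pi)$. The four tensors in the last two terms of $\mathcal G$ are $O(1)$-Lipschitz. Between $z$ and $z+v$, those terms therefore change by at most a constant times
$$\big(\|C(z)-\mathbf I\|+\|\nabla^2F(z)\|+\Lambda\big)|v|+|v|^2.$$
Together with Lemma 4(c), this gives $|\mathbb E_q\mathcal G-\mathbb E\,\mathcal G|\lesssim\Theta W+W^2$. Eqs. 7 and 8 then imply $\varphi\Theta^2\lesssim\Theta W+W^2$. Since $\varphi\le1$, we conclude that $W\gtrsim\varphi\Theta$. ∎

### 5.2 Comparison with Gaussian Approximations

The same test function detects the skewness of the posterior.

**Proposition 6 (Gaussian approximations).** *Under Assumptions 1–3, suppose that $\|T_{\bar r''}\|\ge\Lambda/K$. Then every Gaussian $\nu$ satisfies $W_2(\nu,\pi)\gtrsim\Lambda$.*

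**Proof.** Let $\Sigma$ be the covariance of $\pi$. The Cramér–Rao and Poincaré inequalities give $\Sigma\asymp\mathbf I$. Replacing two laws by Gaussians with the same means and covariances does not increase $W_2$ (Gelbrich, 1990). Up to a factor of two, we may therefore take $\nu=\mathcal N(m,\Sigma)$.

Put $W=W_2(\nu,\pi)$, and apply Lemma 4 with $f=\bar r''$ and $B=0$. Gaussian integration by parts gives
$$\mathbb E_\nu\mathcal LF=\mathbb E_\nu[g\cdot\nabla F],\qquad g=\Sigma^{-1}(z-m)-\nabla U.$$
We expand this inner product in Hermite polynomials.

- *Degree zero.* The contribution is $O(W^2)$, because both factors are $O(1)$-Lipschitz and centered under $\pi$.
- *Degree one.* Two applications of the Poincaré inequality bound the $L^2(\pi)$ norm of $(\mathbb EA)(z-m)-\nabla U$ by $O(\Lambda)$. Its covariance with $z$ is $(\mathbb EA)\Sigma-\mathbf I$, so $\|\mathbb EA-\Sigma^{-1}\|\lesssim\Lambda$. Hence $\|\mathbb E_\nu\nabla g\|\lesssim\Lambda+W$. Since $\|\mathbb E_\nu\nabla^2F\|\lesssim W$, the contribution is $O(\Lambda W+W^2)$.
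- *Degree two.* We have $\nabla^2g=-T_f+O(\sqrt\tau\Lambda)$ in $L^2(\nu)$, and $\mathbb E_\nu\nabla^3F=T_f+O(W)$. The contribution is $-\frac12\langle T_f,(\mathbf I\otimes\Sigma\otimes\Sigma)T_f\rangle+O(\Lambda W+\sqrt\tau\Lambda^2)$.
- *Higher degrees.* Their total is at most a constant times the product of the standard deviations of $\nabla^2g$ and $\nabla^3F$ under $\nu$. This product is $O(\sqrt\tau\Lambda^2)$.

Lemma 4(c) now gives $\|T_f\|^2\lesssim\Lambda W+W^2+\sqrt\tau\Lambda^2$, and hence $W\gtrsim\Lambda$. ∎

## 6. The Threshold for Logistic Regression

Let $\sigma$ be the logistic function. Draw independent observations with
$$x_n\sim\mathcal N(0,\mathbf I),\qquad y_n\mid x_n\sim\mathrm{Bernoulli}\big(\sigma(x_n^\top\theta^*)\big),$$
where $|\theta^*|$ is a fixed positive number. The loss is $\ell_n(s)=\log(1+e^s)-y_ns$. We let $N\to\infty$ with $\log N\le D=o(N)$.

A preconditioner may depend on the data. We call it *admissible* if, with probability tending to one, the eigenvalues of $NH$ lie in a fixed compact subset of $(0,\infty)$. In the original coordinates $\theta$, put
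$$\mathrm{err}(\nu)=\sqrt N\,W_2(\nu,\pi).$$
For admissible $H$, this is comparable to $W_2$ in the coordinates $z$. We write $X\lesssim_PY$ when $X/Y$ is bounded in probability over the data.

**Theorem 7 (Logistic regression).** *Let $1/N\le\varphi\le1$, and let $q$ be any stationary law of Eq. 1.*

- **(a)** *$H^*$ is admissible, and it gives $\mathrm{err}(q)\lesssim_P\varphi\big(D^{3/2}/N+\sqrt{D/N}\big)$.*

*If in addition $D/\sqrt N\to\infty$, then:*

- **(b)** *Every admissible $H$ gives $\mathrm{err}(q)\gtrsim_P\varphi D^{3/2}/N$.*
- **(c)** *Suppose an admissible $H$ is diagonal, or depends only on the covariates and $\theta^*$, or equals $2\nabla_\theta^2U(\hat\theta)^{-1}$. Then $\mathrm{err}(q)\gtrsim_P\varphi D/\sqrt N$.*
- **(d)** *Every Gaussian $\nu$ has $\mathrm{err}(\nu)\gtrsim_PD^{3/2}/N$. Every law $\nu$ with mean $\hat\theta$ has $\mathrm{err}(\nu)\gtrsim_PD/\sqrt N$.*

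**Proof.** Appendix B shows that $H^*$ is admissible and that $|\hat\theta-\theta^*|\lesssim_P\sqrt{D/N}$. For admissible $H$, it verifies Assumptions 1–3 with probability tending to one, with $\tau\lesssim D/N$ and $\iota\to0$. It also proves that, uniformly over $e\in\mathbb R^N$,
$$\Big\|\sum_ne_nx_n^{\otimes3}\Big\|^2\lesssim_P(D^3+ND)|e|^2,\qquad\Big\|\operatorname{off}\sum_ne_nx_nx_n^\top\Big\|^2=o_P(ND)\,|e|^2,\tag9$$
where $\operatorname{off}$ sets the diagonal to zero. If $N=o(D^2)$, then also
$$\Big\|\sum_ne_nx_n^{\otimes3}\Big\|^2\gtrsim_PD^3|e|^2.\tag{10}$$

*Part (a).* We have $\|T_e\|\asymp N^{-3/2}\|\sum_ne_nx_n^{\otimes3}\|$. Eq. 9 thus gives $\Lambda^2\lesssim_PD^3/N^2+D/N$. Apply Theorem 2 with $M=0$.

*Part (b).* By Eq. 10, $\|T_e\|\gtrsim_P\Lambda\gtrsim D^{3/2}/N$ whenever $|e|^2\gtrsim N$. Let $\bar\theta$ be the posterior mean and $s_n=x_n^\top\bar\theta$. By Lemma 1(b),
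$$\sum_n(s_n-x_n^\top\theta^*)^2\lesssim_PD=o(N).$$
So the empirical distribution of the $s_n$ converges to $\mathcal N(0,|\theta^*|^2)$.

For the logistic loss, $r_n'=|r_n|(1-|r_n|)$, and hence
$$f_n^*=4\bar r_n|\bar r_n|\big(1-|\bar r_n|-\varphi|\bar r_n|/3\big).$$
A positive fraction of the indices have $|s_n|\le0.4$. For these, $0.4\le|\bar r_n|\le0.6$ and $|f_n^*|\ge1/8$. Thus $|f^*|^2\gtrsim N$, and Theorem 5 applies.

*Part (c).* By Theorem 5, it suffices to bound $M\asymp\|\hat C-2H^{-1}/N\|$ from below. Put
$$Z=\frac1N\sum_ne_nx_nx_n^\top,\qquad e_n=\big(\sigma(x_n^\top\theta^*)-y_n\big)^2-\sigma'(x_n^\top\theta^*).\tag{11}$$
Replacing $\hat\theta$ by $\theta^*$ changes the weights in $\hat C$, and those in the Hessian, by vectors of squared norm $O_P(D)$. By Eq. 9, in each of the three cases,
$$\operatorname{off}(\hat C-2H^{-1}/N)=\operatorname{off}Z+Y+o_P(D/\sqrt N),$$
where $Y$ depends only on the covariates and $\theta^*$.

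Given the covariates, the $e_n$ are independent, centered and bounded. Their variances are $\sigma'(2\sigma-1)^2$, evaluated at $x_n^\top\theta^*$, so a positive fraction are bounded below. With probability tending to one, $\|\operatorname{off}(x_nx_n^\top)\|^2\gtrsim D^2$ for all $n$. The conditional second moment of $\|\operatorname{off}Z+Y\|$ is then at least of order $D^2/N$.

By Eq. 2, this norm is a convex $O(\sqrt{D/N})$-Lipschitz function of $e$. The Efron–Stein inequality bounds its conditional variance by $O(D/N)$. Hence $M\gtrsim_PD/\sqrt N$.

*Part (d).* The first claim follows from Proposition 6, because $\sum_n\sigma''(s_n)^2\gtrsim N$. For the second, expand the identity $\mathbb E\nabla_\theta U=0$ around $\bar\theta$:
$$0=\bar\theta\cdot\nabla_\theta U(\bar\theta)+\frac12\sum_ns_n\sigma''(s_n)\,\mathbb Et_n^2+O(N\tau^{3/2}).$$
The Cramér–Rao inequality gives $\mathbb Et_n^2\gtrsim D/N$, and $s\sigma''(s)<0$ for every $s\ne0$. Thus $\bar\theta\cdot\nabla_\theta U(\bar\theta)\gtrsim D$. The gradient is $O(N)$-Lipschitz and vanishes at $\hat\theta$, while $|\bar\theta|\lesssim1$. It follows that $|\bar\theta-\hat\theta|\gtrsim D/N$. Finally, $W_2$ dominates the distance between means. ∎

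**Corollary 8 (Dimension threshold).** *In this setting, constant SGD with preconditioner $H^*$ satisfies $\mathrm{err}(q)\to0$ in probability if and only if $D=o(N^{2/3})$. No admissible preconditioner gives a larger range.*

**Proof.** Sufficiency is Theorem 7(a). If $D\ne o(N^{2/3})$, then $D\gtrsim N^{2/3}$ along a subsequence, and Theorem 7(b) applies there. ∎

*Remark on total variation.* Below the threshold, Theorem 2 also gives $\mathrm{TV}(q,\pi)\to0$ as soon as $1-\varphi\gg D^3/N^2+D/N$. A vanishing share of artificial noise is therefore enough.

*Remark on efficiency.* Let $\sqrt N\ll D\ll N$, and fix a target error $\varepsilon$. By Theorem 7(a, b), the largest usable step factor has order $\min\{1,\varepsilon N/D^{3/2}\}$. With this choice, Theorem 2 gives a sample after
$$O\big((N+D^{3/2}/\varepsilon)\log(D/\varepsilon)\big)$$
single-observation gradients, once $\hat\theta$ and $H^*$ are available. Up to the logarithm, this is one pass per sample until $D$ reaches $N^{2/3}$.

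## 7. Conclusions

We determined the order of the error of constant SGD as a posterior sampler. For logistic regression with Gaussian covariates, the tuning of Mandt et al. is asymptotically correct up to $D=o(N^{2/3})$, and no admissible tuning does better. The gain over the Laplace approximation depends on using the empirical gradient covariance. The Hessian and the population Fisher information are asymptotically equivalent to it in fixed dimension, but both fail beyond $D=\sqrt N$.

Our analysis uses single-observation steps, a flat prior, a fixed preconditioner, and losses with bounded derivatives. For SGD without added noise we control Wasserstein distance, and we do not show that the stationary law has a density. Convergence in KL divergence remains open, as do the thresholds for momentum and iterate averaging.

## Appendix A. Proof of Lemma 1

*(a)* Let $\Psi(z)=\sqrt{N+|z|^2}$ and $V=e^\Psi$. Then $|\nabla\Psi|\le1$ and $0\preceq\nabla^2\Psi\preceq\mathbf I/\sqrt N$. Convexity and Assumption 2 give $z\cdot\nabla U\ge|z|\min(|z|,\sqrt N)/K$. So $\nabla U\cdot\nabla\Psi$ is nonnegative, and it is at least $c\sqrt N$ for $|z|\ge\sqrt N/4$.

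The increment $X=\Psi(\Phi_I(z))-\Psi(z)$ satisfies $|X|\le1$ and
$$\mathbb E_IX\le-\frac{2\varphi}N\nabla U\cdot\nabla\Psi+O\Big(\frac{\varphi^2D}{N^{3/2}}\Big),\qquad\mathbb E_IX^2\lesssim\frac{\varphi^2}N.$$
The Gaussian step multiplies the expectation of $V$ by at most $\exp O(\kappa(1+D/\sqrt N))$. Using $e^X\le1+X+X^2$ and $1\le D\lesssim N\tau$, we get
$$PV\le V\exp\Big\{\frac\varphi N\Big(O(\sqrt{\tau N})-2\nabla U\cdot\nabla\Psi\Big)\Big\}\le\Big(1-\frac{c\varphi}{\sqrt N}\Big)V+O\Big(\frac\varphi{\sqrt N}\Big)V_0,$$
where $V_0=e^{\sqrt{17N/16}}$. The chain is Feller, so this drift condition yields a stationary law. It also gives $\mathbb E_\nu V\lesssim V_0$ for every stationary law and every $q_k$.

For $\pi$, the same bound follows from the identity
$$\mathbb E\big[V(\Delta\Psi+|\nabla\Psi|^2-\nabla U\cdot\nabla\Psi)\big]=0.$$
This integration by parts is valid because $U$ eventually grows with slope at least $\sqrt N/K>1$. The tail bound follows, since $V_0|z|^2/V\lesssim e^{-c\sqrt N}$ for $|z|>\sqrt N$.

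*(b)* The identity $\mathbb E[z\cdot\nabla U]=D$ and part (a) give $\mathbb E|z|^2\lesssim D$. By the Brascamp–Lieb inequality, $\pi$ conditioned on the ball of radius $\sqrt N$ has Poincaré constant at most $K$. Together with (a), this bounds the variance of every 1-Lipschitz function under $\pi$ by $O(1)$. For a log-concave measure, the Poincaré constant is at most a universal multiple of the largest such variance (Milman, 2009). For tensors, apply the inequality entrywise.

*(c)* Exponentiate and integrate the inequality $-U(z-v)\ge-U(z)+v\cdot\nabla U(z)-K^2|v|^2/2$. This proves the exponential bound, and with it the moment bounds for $G_n$. The bounds for $t_n$ follow from the exponential concentration implied by (b).

*(d)* Expanding $\mathbb E\nabla U=0$ around $m$ gives $\nabla U(m)=\sum_nO(\tau)u_n$. Since $|m|\lesssim\sqrt D$, Assumption 2 applies at $m$, and Eq. 2 gives $|m|\lesssim\tau\sqrt N$. Hence
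$$\|C(m)-C(0)\|\lesssim\sqrt\tau|m|\lesssim\Lambda.$$
Likewise, $\mathbb EC-C(m)=\sum_nO(\tau)u_nu_n^\top$ has norm $O(\Lambda)$. Finally $\|\nabla C\|=\|T_{2rr'}\|\lesssim\Lambda$, so (b) bounds the variance of $C$.

*(e)* For each row $v$ of $B$, integration by parts gives
$$\mathbb E(v\cdot\nabla U-\operatorname{div}v)^2=\mathbb E[v^\top Av]+\mathbb E\operatorname{tr}\big((\nabla v)^2\big).$$
Sum over the rows and apply (b). ∎

## Appendix B. Gaussian Covariates

*Curvature.* Standard Gaussian singular value bounds and a union bound show the following with probability tending to one. We have $\frac N2\mathbf I\preceq\sum_nx_nx_n^\top\preceq2N\mathbf I$ and $\max_n|x_n|^2\lesssim D$. If $D\gg\log N$, then also $\min_n|x_n|^2\ge D/2$. For all nonempty index sets $S$,
$$\Big\|\sum_{n\in S}x_nx_n^\top\Big\|_{\rm op}\lesssim D+|S|\log(eN/|S|).\tag{12}$$

If $|\theta|\le R$, at most $2R^2N/L^2$ indices have $|x_n^\top\theta|>L$. Take $L$ large, depending on $R$, and discard these indices using Eq. 12. This gives $\nabla_\theta^2U\succeq\sigma'(L)N\mathbf I/4$ on the ball of radius $R$. The score at $\theta^*$ has second moment $O(ND)$. Hence the mode exists with probability tending to one, and $|\hat\theta-\theta^*|\lesssim_P\sqrt{D/N}$.

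*The information identity.* Bernstein's inequality on a net of the sphere gives $\|Z\|_{\rm op}=o_P(1)$ for the matrix in Eq. 11. Now let $e$ be any bounded vector with $|e|^2\le\eta N$. Split the indices according to whether $|e_n|\le\eta^{1/4}$, and use Eq. 12. This shows that $\|N^{-1}\sum_ne_nx_nx_n^\top\|_{\rm op}\to0$ uniformly as $\eta\to0$ and $N\to\infty$.

So on any shrinking ball around $\theta^*$, the average Hessian and the average outer product of gradients differ by $o_P(1)$ in operator norm. It follows that $\hat C\asymp\mathbf I$, so $H^*$ is admissible. The curvature bounds give Assumptions 1–3 for every admissible $H$, with $\tau\lesssim D/N$. By Lemma 1(b), the posterior concentrates on a shrinking ball. Since $\|A-C\|_{\rm op}$ is bounded, $\iota\to0$ in probability.

*Tensors.* Consider the Hermite tensors
$$\mathcal H_2(x)=xx^\top-\mathbf I,\qquad\mathcal H_3(x)=x^{\otimes3}-3\operatorname{sym}(x\otimes\mathbf I).$$
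The covariance of $\mathcal H_k(x_n)$ is $k!$ times a projection of rank at most $D^k$. Let $\Gamma_k$ be the Gram matrix of $\mathcal H_k(x_1),\dots,\mathcal H_k(x_N)$ with its diagonal set to zero.

Expand the expectation of $\operatorname{tr}\Gamma_k^4$ over the covariates. Each cycle with four distinct indices contributes $O(D^k)$, the trace of the fourth power of the covariance. There are $O(N^3)$ other cycles. An off-diagonal entry has second moment $O(D^k)$, so each of these contributes $O(D^{2k})$ by Gaussian hypercontractivity. Therefore
$$\|\Gamma_k\|_{\rm op}\lesssim_PND^{k/4}+N^{3/4}D^{k/2}.\tag{13}$$
The deleted diagonal entries are $O(D^k)$, and they have order $D^k$ when $D\gg\log N$.

For $k=2$, both the diagonal entries and the bound in Eq. 13 are $o(ND)$. This gives the second part of Eq. 9.

For $k=3$, the bound in Eq. 13 is $O(D^3+ND)$, and it is $o(D^3)$ if $N=o(D^2)$. Finally,
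$$\Big\|\sum_ne_n\big(x_n^{\otimes3}-\mathcal H_3(x_n)\big)\Big\|\le3\sqrt D\,\Big|\sum_ne_nx_n\Big|\lesssim\sqrt{ND}\,|e|.$$
The triangle inequality gives the first part of Eq. 9 and Eq. 10. ∎
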